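# The Power of Data-Dependent Random Features: Learning Depth-Two Majority Circuits in Subexponential Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study distribution-free learning of networks with one hidden layer over $\{0,1\}^n$. Our main result is an algorithm that PAC learns any majority of polynomially many halfspaces, with arbitrary real weights, from random examples in time $2^{O(n/\log\log n)}$. To our knowledge, no $2^{o(n)}$-time algorithm was known even with polynomially bounded weights in both layers. More generally, depth-two threshold circuits with top weight $S$ are learnable in time $2^{o(n)}$ if and only if $S=2^{o(n)}$. The algorithm iterates a squaring argument like the one behind the Random Feature lemma of Karchmer and Malach (2025), using block elimination over the integers, and then boosts. It also agnostically learns ReLU and sigmoid networks, threshold circuits with $n^{0.99}$ gates, and De Morgan formulas with $n^{1.99}$ halfspaces at the leaves.

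## 1 Introduction

Every function on $\{0,1\}^n$ can be learned in time about $2^n$ by memorizing labels. A network with one hidden layer of polynomially many threshold units has a short description, so polynomially many examples determine it statistically. Can a learner use this structure to run in subexponential time?

The standard tools cannot. These networks compute all parities, so statistical query algorithms have complexity $2^{\Omega(n)}$ (Blum et al., 1994), and a fixed feature map that represents them needs dimension $2^{n/2}$ (Forster, 2002). Cryptographic results rule out polynomial time under lattice assumptions (Klivans and Sherstov, 2009), but they leave room for time $2^{o(n)}$.

**The result, in brief.** We answer the question positively.

> Depth-two majority circuits of polynomial size can be learned from random examples, under every input distribution, in time $2^{O(n/\log\log n)}$.

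**Why the question matters.** These circuits are the Boolean model of a network with one hidden layer. They contain the intersections of polynomially many halfspaces, that is, the feasible sets of 0–1 integer programs. Exponential lower bounds against them are classical (Hajnal et al., 1993; Nisan, 1993), but those bounds had not led to a subexponential learning algorithm. The question belongs to the program of Servedio and Tan (2017), who ask how much time can be saved over $2^n$ in distribution-free learning of circuit classes.

**The main theorem, more closely.** Let $S$ be the total integer weight of the output gate, and let $H_t=1+1/2+\dots+1/t$. For every $t\ge1$ we learn to error $\epsilon$ in time
$$2^{n/H_t}\cdot (2nS/\epsilon)^{O(2^t)}.$$
The weights of the hidden units do not appear in this bound. Taking $t$ of order $\log n$ gives the result above.

**Techniques and other consequences.** Our starting point is the predictor of Karchmer and Malach (2025). They guess the entry $f(z)$ of a sign matrix by $g(z)g(x)f(x)$, the product of the other three corners of a random rectangle. The advantage of this guess is the 2-party norm, which is an average of squares. It is large whenever the matrix correlates with some product function, and that function never has to be found. They treat the guess as a random feature and apply boosting. Our proof has a similar shape, in three steps.

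- A halfspace is a combination, of small total weight, of characters of $\mathbb Z^n$. A character cancels around every parallelogram, whereas a general product function cancels only around rectangles.
- This lets us repeat the squaring argument $t$ times. Each repetition matches only one short block of coordinates. The outcome is a random feature that multiplies $2^t-1$ observed labels, and its guarantee holds under every distribution.
- We combine these features by gradient boosting.

The argument depends only on a Fourier norm of the function we compete with. It therefore also gives agnostic learners for several other classes (Section 3.4).

## 2 Related Work

For a few halfspaces, or for intersections with small weights, much faster algorithms than ours are known (Klivans et al., 2004). Alman et al. (2026) learn any function of $k$ halfspaces over $\mathbb R^n$ in time $2^{\sqrt n(\log n)^{O(k)}}$, and Patel and Vempala (2026) treat polyhedra with a margin. These results do not cover majorities of polynomially many halfspaces.

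Servedio and Tan (2017) obtain savings over $2^n$ for functions of a few halfspaces. Karchmer (2024) uses communication norms to agnostically learn circuits with sublinearly many threshold gates. His algorithms take time $2^{\Theta(n)}$, make membership queries, and assume product structure in the distribution, although they allow gates of higher degree than ours. Kabanets et al. (2020) learn formulas of size $n^{1.99}$ with *parities* at the leaves in time $2^{O(n/\log n)}$.

The closest earlier work is that of Kalai, Mansour and Verbin (2008). They combine the block elimination of Blum, Kalai and Wasserman (2003) with agnostic boosting, and learn parities agnostically under every distribution in time $2^{O(n/\log n)}$. We use the same two ingredients. Varying the block lengths to obtain an exponent $n/\log\log n$ is an idea of Kirchner and Fouque (2015), who applied it to learning with errors with binary secrets.

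Two further ingredients are standard. Trading large threshold weights for modular sums goes back to Goldmann et al. (1992). Our booster is functional gradient descent (Friedman, 2001) with random relabeling (Kalai and Kanade, 2009; Feldman, 2010).

What is new is the passage from parities to threshold gates. A majority has exponential Fourier $\ell_1$ norm over parities. Elimination modulo a number large enough to represent a majority, with equal blocks, takes time $2^{\Theta(n)}$. We eliminate over the integers, with no modulus, and show that the resulting feature competes with all real frequencies at once. Our method resembles that of Karchmer and Malach (2025); none of their theorems is needed.

## 3 Technical Overview and Theorem Statements

Throughout, $X=\{0,1\}^n$ with $n\ge 2$. A *halfspace* is a function $c(x)=\mathbf 1[\langle w,x\rangle\ge w_0]$ with real $w,w_0$.

### 3.1 Learning Models and Circuits

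**Learning.** The learner receives independent examples $(x,y)$ from an unknown distribution $\mathcal D$. It outputs a hypothesis that can be evaluated within its own time bound. For labels in $\{\pm1\}$, write $\mathrm{err}(h)=\Pr[h(x)\ne y]$.

An *agnostic* learner for a class $\mathcal F$ achieves $\mathrm{err}(h)\le\min_{f\in\mathcal F}\mathrm{err}(f)+\epsilon$ with probability at least $2/3$, for every $\mathcal D$. A *PAC* learner must do so when the minimum is zero. Repetition and validation amplify the success probability as usual. Real labels are rationals of $\mathrm{poly}(n)$ bits, and the learner may toss coins of rational bias.

**Depth-two circuits.** The class $\mathcal C_{n,S}$ consists of the functions $f:X\to\{\pm1\}$ of the form
$$f(x)=1\iff\sum_{i=1}^m a_ic_i(x)\ge a_0,$$
where the $c_i$ are halfspaces and the $a_i$ are integers with $\sum_{i=0}^m|a_i|\le S$. Majorities and intersections of $m$ halfspaces lie in $\mathcal C_{n,2m}$.

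### 3.2 Main Theorem Statement

**Theorem 3.1 (Main theorem).** For every integer $t\ge1$, the class $\mathcal C_{n,S}$ is PAC learnable in time $2^{n/H_t}(2nS/\epsilon)^{O(2^t)}$. In particular:

1. For every constant $c>0$, if $S/\epsilon\le2^{n^{1-c}}$, then time $2^{(1+o(1))n/\ln\ln n}$ suffices.
2. For $\epsilon=1/10$, the class is learnable in time $2^{o(n)}$ if and only if $S=2^{o(n)}$.

**A note on the exponent.** There is a cryptographic obstacle to going much further. For $q=\mathrm{poly}(k)$, consider the function that maps $a\in\mathbb Z_q^k$ to the top bit of $\langle s,a\rangle\bmod q$ (Banerjee et al., 2012). With $a$ written in binary, it depends on a single linear form with polynomial integer weights in $n=O(k\log k)$ bits. Hence it lies in $\mathcal C_{n,\mathrm{poly}(n)}$. An exponent $o(n/\log n)$ in Theorem 3.1 would learn these functions in time $2^{o(k)}$, and we know of no algorithm that does so.

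### 3.3 Technical Tools

For $\theta\in\mathbb R^n$ and $v\in\mathbb Z^n$, let $\chi_\theta(v)=e^{2\pi i\langle\theta,v\rangle}$. We use the following norm, a relative of that of Barron (1993) which does not charge for high frequencies.

**Definition 3.2 (Fourier algebra norm).** For $g:X\to\mathbb C$, let $\|g\|_A$ be the infimum of $\sum_k|\alpha_k|$ over all finite expansions $g=\sum_k\alpha_k\chi_{\theta_k}$ that are valid on $X$.

A product of characters is a character, so $\|gg'\|_A\le\|g\|_A\|g'\|_A$. The next lemma is proved in Appendix B.

**Lemma 3.3.** There is a number $1\le\kappa=O(n\log n)$ such that every halfspace $c$ satisfies $\|c\|_A\le\kappa$.

### 3.4 Agnostic Learning of Circuits and Networks

Consider a network $g(x)=\sum_ia_i\varphi_i(\langle w_i,x\rangle+b_i)$. Let $V_i$ be the supremum of $|\varphi_i|$ plus the total variation of $\varphi_i$, both taken on the smallest interval containing the inputs of unit $i$. The *weight* of the network is $\sum_i|a_i|V_i$. Sigmoid, tanh and sign units have $V_i\le3$ for all $w_i,b_i$. ReLU units have $V_i\le2\|w_i\|_1+|b_i|$.

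**Corollary 3.4.** Fix $c\in(0,1)$. Each of the following can be done, under every distribution, in time $2^{(1+o(1))n/\ln\ln n}$.

1. Agnostically learn circuits of any depth with $n^{1-c}$ linear threshold gates, for $\epsilon\ge2^{-n^{1-c}}$.
2. Agnostically learn De Morgan formulas with $n^{2-c}$ leaves, each leaf a halfspace, for $\epsilon\ge1/\mathrm{poly}(n)$.
3. Given labels in $[-1,1]$, find a predictor whose squared loss is at most $\epsilon$ above that of every network of weight at most $2^{n^{1-c}}$, for $\epsilon\ge2^{-n^{1-c}}$.

## 4 Modular Proof of Theorem 3.1

All of our results follow from one statement about the norm $\|\cdot\|_A$. For real-valued $g$, let $R(g)=\mathbb E[\max(0,1-yg(x))]$ be its hinge loss.

**Theorem 4.1.** There are algorithms that, given $t\ge1$, $W\ge1$ and $\epsilon\in(0,1)$, run in time
$$2^{n/H_t}\,(2W/\epsilon)^{O(2^t)}\,\mathrm{poly}(n)\tag{1}$$
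and have the following guarantees with probability at least $2/3$, for every $\mathcal D$. The infima range over real-valued $g$ with $\|g\|_A\le W$.

(a) For labels in $\{\pm1\}$, the output is a classifier $h$ with $\mathrm{err}(h)\le\frac12\inf_gR(g)+\epsilon$.

(b) For labels in $[-1,1]$, the output is a function $F$ with $\mathbb E(F(x)-y)^2\le\inf_g\mathbb E(g(x)-y)^2+\epsilon$.

**Choosing $t$.** Write $\Lambda=\log_2(2W/\epsilon)$.

- If $\Lambda=O(n^{1-c})$ for a constant $c>0$, take $t=\lceil(c/2)\log_2n\rceil$. Then $2^t\Lambda=O(n^{1-c/2})$ and $H_t\ge\ln t\ge\ln\ln n-O(1)$. So (1) is at most $2^{(1+o(1))n/\ln\ln n}$.
- If $\Lambda=o(n)$, take $t=\lceil\frac12\log_2(n/\Lambda)\rceil$. Then $H_t\to\infty$ and $2^t\Lambda=O(\sqrt{n\Lambda})$. So (1) is $2^{o(n)}$.

*Proof of Theorem 3.1.* For $f\in\mathcal C_{n,S}$, put $g=2(\sum_ia_ic_i-a_0)+1$. Since the $a_i$ are integers, $f(x)g(x)\ge1$ everywhere. Thus $R(g)=0$ when the labels come from $f$. Lemma 3.3 gives $\|g\|_A\le2\kappa S+1$. Theorem 4.1(a), with the choices of $t$ above, proves all the upper bounds.

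For the converse in item 2, every function of $k\le n$ variables is an OR of at most $2^k$ conjunctions, so it lies in $\mathcal C_{n,2^k+1}$. Hence $\mathcal C_{n,S}$ has VC dimension $\Omega(\min(S,2^n))$. Every PAC learner needs a number of examples proportional to the VC dimension (Blumer et al., 1989). ∎

## 5 Outline of Proof of Theorem 4.1

The complete proof is in Appendix A. It has three steps.

- **Step 1 (Section A.1).** We split the coordinates into $t$ blocks and build one table per block from fresh examples. To evaluate the feature at $x$, we subtract one table entry for each block until the vector is zero, and multiply the stored signs. At stage $j$ a coordinate carries at most $j$ bits. Blocks of length proportional to $1/j$ therefore keep every table to about $2^{n/H_t}$ entries.
- **Step 2 (Section A.2).** Given its key, a table entry has the same distribution as the vector it is subtracted from. So the expected correlation with any character after a stage is an average of squares. A correlation $\gamma$ thus leaves about $\gamma^{2^t}$ at the end, when the character is evaluated at zero and disappears.
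- **Step 3 (Section A.3).** We apply the feature to the residuals of a convex loss. When no further progress is possible, the residual is almost orthogonal to every character and to the current hypothesis. Convexity then compares the hypothesis with every $g$ of small norm.

For $t=2$ and labels given by $f$, the feature guesses $f(z)$ by $f(x^1)f(x^2)f(x^3)$, where $z=x^1+x^2-x^3$. View $f$ as a matrix indexed by the two blocks. The predictor of Karchmer and Malach is then the case in which this parallelogram is a rectangle.

## 6 Conclusion

Networks with one hidden layer and subexponential weight can be learned over the Boolean cube in subexponential time, with no assumption on the distribution. The features must depend on the data and on individual examples, since fixed features and statistical queries already fail on parities.

**Limits and open questions.** The algorithm is improper, and it uses about as many examples as time steps. It does not cover polynomially many hidden units under an output gate with unrestricted weights. It also leaves open whether the exponent can be lowered to $O(n/\log n)$.

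## References

- Alman, J., Patel, S., and Servedio, R. Learning functions of halfspaces. arXiv:2603.08700, 2026.
- Banerjee, A., Peikert, C., and Rosen, A. Pseudorandom functions and lattices. EUROCRYPT, 2012.
- Barron, A. Universal approximation bounds for superpositions of a sigmoidal function. IEEE Trans. Inf. Theory, 1993.
- Beals, R., Buhrman, H., Cleve, R., Mosca, M., and de Wolf, R. Quantum lower bounds by polynomials. JACM, 2001.
- Blum, A., Furst, M., Jackson, J., Kearns, M., Mansour, Y., and Rudich, S. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. STOC, 1994.
- Blum, A., Kalai, A., and Wasserman, H. Noise-tolerant learning, the parity problem, and the statistical query model. JACM, 2003.
- Blumer, A., Ehrenfeucht, A., Haussler, D., and Warmuth, M. Learnability and the Vapnik–Chervonenkis dimension. JACM, 1989.
- Feldman, V. Distribution-specific agnostic boosting. ICS, 2010.
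- Forster, J. A linear lower bound on the unbounded error probabilistic communication complexity. JCSS, 2002.
- Friedman, J. Greedy function approximation: a gradient boosting machine. Annals of Statistics, 2001.
- Goldmann, M., Håstad, J., and Razborov, A. Majority gates vs. general weighted threshold gates. Computational Complexity, 1992.
- Hajnal, A., Maass, W., Pudlák, P., Szegedy, M., and Turán, G. Threshold circuits of bounded depth. JCSS, 1993.
- Kabanets, V., Koroth, S., Lu, Z., Myrisiotis, D., and Oliveira, I. Algorithms and lower bounds for De Morgan formulas of low-communication leaf gates. CCC, 2020.
- Kalai, A. and Kanade, V. Potential-based agnostic boosting. NeurIPS, 2009.
- Kalai, A., Mansour, Y., and Verbin, E. On agnostic boosting and parity learning. STOC, 2008.
- Karchmer, A. Agnostic membership query learning with nontrivial savings: new results and techniques. ALT, 2024.
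- Karchmer, A. and Malach, E. The power of random features and the limits of distribution-free gradient descent. ICML, 2025.
- Kirchner, P. and Fouque, P.-A. An improved BKW algorithm for LWE with applications to cryptography and lattices. CRYPTO, 2015.
- Klivans, A., O'Donnell, R., and Servedio, R. Learning intersections and thresholds of halfspaces. JCSS, 2004.
- Klivans, A. and Sherstov, A. Cryptographic hardness for learning intersections of halfspaces. JCSS, 2009.
- Muroga, S. *Threshold Logic and Its Applications.* Wiley, 1971.
- Nisan, N. The communication complexity of threshold gates. In *Combinatorics, Paul Erdős is Eighty*, 1993.
- Patel, S. and Vempala, S. Tight bounds for learning polyhedra with a margin. arXiv:2604.14614, 2026.
- Reichardt, B. Reflections for quantum query algorithms. SODA, 2011.

## Appendix A: Proof of Theorem 4.1

**Notation.** Put $K=2^t$ and $N=2^{\lceil n/H_t\rceil+t}$. For a distribution $P$ of pairs $(x,a)\in X\times\{\pm1\}$, define
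$$\mathrm{corr}(P)=\sup_{\theta\in\mathbb R^n}\big|\mathbb E_P[a\,\chi_\theta(x)]\big|.$$

### A.1 Constructing the Feature

Partition $[n]$ into blocks $I_1,\dots,I_t$, some possibly empty, with $|I_j|\le\lceil n/(jH_t)\rceil$. This is possible because $\sum_jn/(jH_t)=n$.

The following procedure defines tables $T_j$ and functions $v_j:X\to\mathbb Z^n$ and $s_j:X\to\{-1,0,1\}$.

> **Algorithm 1: Feature$(P,M)$**
>
> Set $v_0(x)=x$ and $s_0(x)=1$. For $j=1,\dots,t$:
>
> 1. Draw $M$ fresh examples $(x,a)\sim P$. For each in turn, form the pair $(v_{j-1}(x),\,a\,s_{j-1}(x))$. Store it in $T_j$ under the key $v_{j-1}(x)|_{I_j}$, unless that key is already occupied.
> 2. For $z\in X$, if $T_j$ holds an entry $(v',a')$ under the key $v_{j-1}(z)|_{I_j}$, define
> $$v_j(z)=v_{j-1}(z)-v',\qquad s_j(z)=s_{j-1}(z)\,a'.$$
> Otherwise define $v_j(z)=0$ and $s_j(z)=0$.
>
> Output $h=s_t$.

Only the tables are stored. Evaluating $v_j(z)$ and $s_j(z)$ takes $j$ lookups.

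**Lemma A.1.** For every outcome of the algorithm, $v_t$ is identically zero, and $v_{j-1}(z)|_{I_j}$ takes at most $N$ values as $z$ ranges over $X$.

*Proof.* For $j\ge1$, the vector $v_j(z)$ is either zero or a difference of two values of $v_{j-1}$ that agree on $I_j$. By induction, it vanishes on $I_1\cup\dots\cup I_j$ and satisfies $\|v_j(z)\|_\infty\le2^{j-1}$. In particular $v_t=0$.

A coordinate of $v_0$ takes two values. For $j\ge2$, a coordinate of $v_{j-1}$ takes at most $2^{j-1}+1\le2^j$ values. So the number of keys at stage $j$ is at most $2^{j|I_j|}\le2^{n/H_t+j}\le N$. ∎

### A.2 An Iterated Random Feature Lemma

**Lemma A.2.** For every $P$, the output $h$ of Feature$(P,M)$ satisfies
$$\mathbb E_h\,\mathbb E_{(x,a)\sim P}[a\,h(x)]\ \ge\ \mathrm{corr}(P)^K-\frac{KN}{M}.$$

*Proof.* Fix $\theta$. For an example $(x,a)\sim P$ independent of the tables, put
$$Z_j=a\,s_j(x)\,\chi_\theta(v_j(x)),\qquad b_j=\mathbb E_{(x,a)}[Z_j].$$
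Thus $b_j$ is a complex number of modulus at most one, determined by $T_1,\dots,T_j$.

*One stage.* Condition on $T_1,\dots,T_{j-1}$. Let $U=v_{j-1}(x)|_{I_j}$. For each key $u$ of positive probability, let
$$p_u=\Pr[U=u],\qquad m_u=\mathbb E[Z_{j-1}\mid U=u].$$
Then $b_{j-1}=\sum_up_um_u$.

Put $Y_u=a'\chi_\theta(v')$ if $T_j$ holds $(v',a')$ under $u$, and $Y_u=0$ if the key is empty. Since $a'$ is real and $\chi_\theta(v-v')=\chi_\theta(v)\overline{\chi_\theta(v')}$, in both cases $Z_j=Z_{j-1}\overline{Y_U}$. Therefore
$$b_j=\sum_up_u\,m_u\,\overline{Y_u}.$$

The number $Y_u$ is the value of $Z_{j-1}$ on the first of $M$ independent examples that has key $u$, if there is one. Hence $\mathbb E_{T_j}[Y_u]=(1-(1-p_u)^M)\,m_u$. This gives
$$\mathbb E_{T_j}[b_j]=\sum_up_u|m_u|^2\big(1-(1-p_u)^M\big),\tag{2}$$
which is real and nonnegative.

By Cauchy–Schwarz, $\sum_up_u|m_u|^2\ge|b_{j-1}|^2$. Also $|m_u|\le1$ and $p_u(1-p_u)^M\le1/M$, and by Lemma A.1 there are at most $N$ keys. So (2) is at least $|b_{j-1}|^2-N/M$.

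*All stages.* Let $B_j=\mathbb E[b_j]$, where the expectation is over all tables. For $j\ge1$ we have $B_j\in[0,1]$, and Jensen's inequality gives
$$B_j\ge|B_{j-1}|^2-N/M.$$
If $p,q\in[0,1]$ and $q\ge p-\delta$ with $\delta\ge0$, then $q^2\ge p^2-2\delta$. By induction on $j$,
$$B_j\ge|B_0|^{2^j}-(2^j-1)N/M.$$

Finally, $B_0=\mathbb E_P[a\chi_\theta(x)]$. Since $v_t=0$, we have $B_t=\mathbb E_h\mathbb E_P[a\,h(x)]$, which does not depend on $\theta$. Taking the supremum over $\theta$ proves the lemma. ∎

### A.3 Proof of Theorem 4.1 via Boosting

Let $\mathrm{clip}$ denote the projection of $\mathbb R$ onto $[-1,1]$. For $\lambda\ge1$, call a loss $\ell(u,y)\ge0$ *$\lambda$-regular* if, for every label $y$:

- it is convex in $u\in\mathbb R$, with a $\lambda$-Lipschitz derivative $\ell'$ that is computable in polynomial time;
- $|\ell'(u,y)|\le1$ for $u\in[-1,1]$, and $\ell(0,y)\le1$;
- $\ell(\mathrm{clip}(u),y)\le\ell(u,y)$ for all $u$.

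Write $L(F)=\mathbb E_{\mathcal D}[\ell(F(x),y)]$.

**Lemma A.3.** Let $\ell$ be $\lambda$-regular. In time $2^{n/H_t}(2W/\epsilon)^{O(K)}\mathrm{poly}(n,\lambda)$, one can find $F:X\to[-1,1]$ such that, with probability at least $9/10$,
$$L(F)\le L(g)+\epsilon\quad\text{for all real-valued } g \text{ with } \|g\|_A\le W.$$

*Proof.* Set
$$\alpha=\Big(\frac{\epsilon}{W+1}\Big)^K,\qquad\eta=\frac{\alpha}{30\lambda},\qquad J=\Big\lceil\frac{60}{\eta\alpha}\Big\rceil,\qquad M=\Big\lceil\frac{30KN}{\alpha}\Big\rceil.$$

*The algorithm.* Start from $F_0=0$. For $k=0,\dots,J-1$:

1. Let $r_k(x,y)=-\ell'(F_k(x),y)\in[-1,1]$. Let $P_k$ be the law of $(x,a)$, where $(x,y)\sim\mathcal D$ and $a$ is a random sign of mean $r_k(x,y)$.
2. Let $h_k$ be the output of Feature$(P_k,M)$.
3. Draw one more example $(x',y')$, and a random sign $\sigma_k$ of mean $r_k(x',y')F_k(x')$.
4. Set $d_k=(h_k+\sigma_kF_k)/2$ and $F_{k+1}=\mathrm{clip}(F_k+\eta d_k)$.

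Output $F_k$ for a uniformly random $k\in\{0,\dots,J-1\}$.

*Progress.* Define
$$\gamma_k=\mathrm{corr}(P_k)=\sup_\theta|\mathbb E_{\mathcal D}[r_k\chi_\theta]|,\qquad \beta_k=\mathbb E_{\mathcal D}[r_kF_k],\qquad\Gamma_k=\max(\gamma_k,|\beta_k|).$$
Since $|d_k|\le1$, smoothness and the clipping property give
$$L(F_{k+1})\le L(F_k)-\eta\,\mathbb E_{\mathcal D}[r_kd_k]+\lambda\eta^2/2.$$

Condition on the earlier rounds. The sign $\sigma_k$ has mean $\beta_k$. By Lemma A.2, the expected value of $\mathbb E_{\mathcal D}[r_kd_k]$ is therefore at least
$$\tfrac12\big(\gamma_k^K-KN/M+\beta_k^2\big)\ \ge\ \tfrac12\big(\Gamma_k^K-KN/M\big),$$
where we used $K\ge2$ and $|\beta_k|\le1$.

Sum over the rounds, using $L(F_0)\le1$ and $L(F_J)\ge0$. This yields
$$\frac1J\sum_{k<J}\mathbb E[\Gamma_k^K]\ \le\ \frac2{\eta J}+\frac{KN}M+\lambda\eta\ \le\ \frac\alpha{10}.$$
By Markov's inequality, the output index satisfies $\Gamma_k\le\epsilon/(W+1)$ with probability at least $9/10$.

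*Comparison with $g$.* Suppose this event holds and $\|g\|_A\le W$. Expanding $g$ in characters gives $|\mathbb E_{\mathcal D}[r_kg]|\le W\gamma_k$. By convexity,
$$L(F_k)-L(g)\le\mathbb E_{\mathcal D}[r_k(g-F_k)]\le W\gamma_k+|\beta_k|\le\epsilon.$$

*Running time.* The algorithm draws $J(tM+1)$ examples. Each needs $O(Jt)$ table lookups and $O(J)$ operations on rationals of $\mathrm{poly}(n,J)$ bits. Here $J=O(\lambda/\alpha^2)$ and $M=O(4^t\,2^{n/H_t}/\alpha)$. Since $2W/\epsilon\ge2$, both $4^t$ and $1/\alpha$ are at most $(2W/\epsilon)^{O(K)}$. The stated bound follows. ∎

*Proof of Theorem 4.1.* For (b), the loss $(u-y)^2/4$ is $1$-regular for labels in $[-1,1]$. Apply Lemma A.3 with accuracy $\epsilon/4$.

For (a), take $\ell(u,y)=\psi(1-yu)$, where
$$\psi(z)=\begin{cases}0&z\le0,\\ z^2/(2\epsilon)&0\le z\le\epsilon,\\ z-\epsilon/2&z\ge\epsilon.\end{cases}$$
This loss is $(1/\epsilon)$-regular, and $R-\epsilon/2\le L\le R$. With probability at least $9/10$, Lemma A.3 therefore returns $F:X\to[-1,1]$ with $R(F)\le\inf_gR(g)+3\epsilon/2$.

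For $\tau$ uniform in $[-1,1]$, the classifier $\mathrm{sign}(F-\tau)$ errs on $(x,y)$ with probability $(1-yF(x))/2$. Hence some threshold has error at most
$$\tfrac12R(F)\le\tfrac12\inf_gR(g)+3\epsilon/4.$$
The thresholds of a fixed function form a class of VC dimension at most one. Minimizing empirical error over $\tau$ on $O(1/\epsilon^2)$ fresh examples loses at most a further $\epsilon/4$, with probability at least $9/10$. Both steps succeed with probability at least $4/5$. ∎

## Appendix B: Norm Bounds for Circuits and Networks

### B.1 Proof of Lemma 3.3

Every halfspace on $X$ can be written as $\mathbf 1[\langle w,x\rangle\ge w_0]$ with integer weights of magnitude $2^{O(n\log n)}$ (Muroga, 1971). The values $\langle w,x\rangle$ lie in an interval of $Q=\|w\|_1+1$ consecutive integers, which we identify with $\mathbb Z_Q$. Those integers that are at least $w_0$ form a subinterval. Let $\phi$ be its indicator.

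Write $\phi(u)=\sum_{k=0}^{Q-1}\hat\phi(k)e^{2\pi iku/Q}$. Then $|\hat\phi(0)|\le1$. For $k\ne0$, summing a geometric series gives
$$|\hat\phi(k)|\le\frac1{Q\sin(\pi k/Q)}\le\frac1{2\min(k,Q-k)}.$$
So $\sum_k|\hat\phi(k)|\le2+\ln Q=O(n\log n)$. Substituting $u=\langle w,x\rangle$ expresses the halfspace in the characters $\chi_{kw/Q}$. ∎

### B.2 Proof of Corollary 3.4

In each case we exhibit $W$ with $\log(2W/\epsilon)\le n^{1-\Omega(1)}$. We then apply Theorem 4.1 with the first choice of $t$ in Section 4.

**Circuits with few gates.** Let $f$ be computed by $s\le n^{1-c}$ threshold gates, listed in topological order with the output gate last. For $b\in\{0,1\}^s$, let $c_{i,b}(x)$ indicate that gate $i$ outputs $b_i$ when the earlier gates are replaced by the constants $b_1,\dots,b_{i-1}$. Each $c_{i,b}$ is a halfspace, since halfspaces on $X$ are closed under complement.

For each $x$, exactly one $b$ has $\prod_ic_{i,b}(x)=1$. Therefore
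$$f=\sum_b(2b_s-1)\prod_{i=1}^sc_{i,b},\qquad\|f\|_A\le(2\kappa)^s.$$
Since $R(f)=2\,\mathrm{err}(f)$, Theorem 4.1(a) applies with $g=f$.

**Formulas.** A De Morgan formula with $s$ leaves has bounded-error quantum query complexity $O(\sqrt s)$ (Reichardt, 2011). The acceptance probability of a $q$-query algorithm is a polynomial of degree at most $2q$ (Beals et al., 2001). After error reduction, the formula, viewed as a function $\{\pm1\}^s\to\{\pm1\}$ of its leaves, is therefore within $\epsilon$ everywhere of a multilinear polynomial of degree $D=O(\sqrt s\log(2/\epsilon))$.

This polynomial has at most $(s+1)^D$ monomials and is bounded by $2$ on the cube. By Parseval and Cauchy–Schwarz, the absolute values of its coefficients sum to at most $2(s+1)^{D/2}$.

Substitute the $\pm1$-valued halfspaces at the leaves, each of norm at most $3\kappa$. The resulting function $g$ satisfies
$$\|g\|_A\le2\big(3\kappa\sqrt{s+1}\big)^D=2^{O(n^{1-c/2}\log^2n)},\qquad\tfrac12R(g)\le\mathrm{err}(f)+\epsilon/2.$$
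Apply Theorem 4.1(a) with accuracy $\epsilon/2$.

**Networks.** Consider one unit, with bound $V$ as in Section 3.4. Let $u_1<\dots<u_q$ be the values of $u(x)=\langle w,x\rangle+b$ on $X$. Then
$$\varphi(u(x))=\varphi(u_1)+\sum_{j=2}^q\big(\varphi(u_j)-\varphi(u_{j-1})\big)\,\mathbf 1[u(x)\ge u_j].$$
By Lemma 3.3 the unit has norm at most $\kappa V$. So the norm of a network is at most $\kappa$ times its weight, and Theorem 4.1(b) applies. ∎
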